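\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PM}{\tilde P_M}
\newcommand{\SCL}{\mathcal{L}_{\rm SCL}}
\newcommand{\hSCL}{\widehat{\mathcal{L}}_{\rm SCL}}
\newcommand{\LD}{\mathcal{L}_{\rm LD}}
\newcommand{\hLD}{\widehat{\mathcal{L}}_{\rm LD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fat}{fat}

\title{On the Optimal Generalization Rate of Multi-modal Contrastive Learning}
\author{Claude}
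\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang and Wang (2023) bounded the linear probing error of multi-modal spectral contrastive learning by $\alpha/\gamma$ plus a finite-sample term. Here $\alpha$ is the labeling error of the image-text pairs, $\gamma=1-\sigma_{k+1}^2$ measures their connectivity, and $k$ is the feature dimension. With $n$ pairs and an encoder class of complexity $d$, their finite-sample term scales as $\sqrt{d/n}$ and is divided by a squared eigengap. We remove the eigengap and determine the optimal rate. For fixed $k$, the spectral loss has worst-case error of exact order $(\alpha+\sqrt{d/n})/\gamma$. A log-determinant loss on the same encoders attains $(\alpha+d/n)/\gamma$, and no pretraining method does better. These orders are exact for finite classes. For general classes, the Rademacher complexity in the earlier bound is replaced by its square, up to logarithms, with no additional assumption. The proof rests on a volume inequality, by which the excess log-determinant loss multiplies the downstream error instead of adding to it. For binary tasks, a min-max objective also removes the polynomial factors in $k$, at the cost of one logarithm.
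\end{abstract}

\section{Introduction}
Multi-modal contrastive learning (MMCL), of which CLIP \citep{clip} is the best-known example, trains an image encoder and a text encoder on unlabeled pairs. The encoders are then judged by how well a linear classifier performs on their features. A basic question is how many pairs are needed to reach a given downstream error.

\citet{zhang} gave an answer for the spectral contrastive loss. They identified this loss with low-rank factorization of the normalized co-occurrence matrix, whose singular values are $1=\sigma_1\ge\sigma_2\ge\cdots$. Their main result, Theorem 3.3, bounds the linear probing error of the $k$-dimensional empirical minimizer, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
\gE(\hat f)\lesssim\frac{\alpha}{1-\sigma_{k+1}^2}+\frac{k\,c_{k,\kappa}}{\Delta_\sigma^2}\left(\gR_{n/3}+\sqrt{\frac{\log(2/\delta)}{2n/3}}+\delta\right),
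\qquad \Delta_\sigma=\sigma^2_{\lfloor 3k/4\rfloor}-\sigma_k^2 .
\end{equation}
Here $\gR_n$ is the Rademacher complexity of the encoders, $\kappa$ bounds their coordinates, and $c_{k,\kappa}=(k\kappa+2k\kappa^2+1)^2$.

The finite-sample term has two weaknesses. It is infinite when the spectrum is flat just before position $k$. It also decays only as $n^{-1/2}$ when $\alpha=0$, although noiseless supervised classification has rate $n^{-1}$. Fast rates for spectral methods usually come from an eigengap, so it is not obvious that both weaknesses can be removed together.

In this paper, we show that they can, and that doing so requires changing the loss. Write $\gamma=1-\sigma_{k+1}^2$. Our contributions are the following.
\begin{itemize}
\item We prove a fast rate without an eigengap (Theorem~\ref{thm:fast}). Any encoder pair that minimizes a log-determinant loss to within an additive constant satisfies
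\[
\gE(\hat f)\lesssim\frac{\alpha+\mathrm{poly}(k,\kappa)\cdot\widetilde O(\gR_n^2+1/n)}{\gamma}.
\]
\item We determine the worst-case behavior of the spectral loss itself. The factor $k/\Delta_\sigma^2$ in Eq.~\ref{eq:old} can be replaced by $1/\gamma$ (Theorem~\ref{thm:scl}). For fixed $k$ the resulting bound is tight, and the rate stays $n^{-1/2}$ even with infinitely many negative pairs (Theorem~\ref{thm:slow}).
\item We prove a lower bound of order $(\alpha+d/n)/\gamma$ for every pretraining algorithm (Theorem~\ref{thm:lower}). The log-determinant loss attains it for fixed $k$. For binary tasks, a min-max objective attains it uniformly in $k$, up to a factor $\log n$ (Theorem~\ref{thm:minmax}).
\end{itemize}

\section{Related Work}
\textbf{Spectral Theory of Contrastive Learning.}
Eq.~\ref{eq:old} extends the uni-modal guarantee of \citet{haochen}, and these two papers are the closest to ours. The uni-modal bound has a version with a free cut-off index, stated in \citet{saunshi}. Optimizing that index converts an excess loss $\eps$ into a downstream term of order $k\eps/\gamma^2$. \citet{zhai} avoid eigengaps by comparing traces, and obtain an $n^{-1/2}$ pretraining term for the empirical eigenspace of a known augmentation kernel. They also prove a population lower bound for squared error. \citet{cabannes} give sharper pretraining and downstream bounds for regularized kernel classes through convex analysis, and \citet{tinati} derive asymptotic limits for parametric models. For PCA, \citet{reiss} bound the excess risk at rate $n^{-1/2}$ without a gap and at rate $n^{-1}$ with one. We know of no earlier fast downstream rate for a general encoder class without an eigengap.

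\textbf{Theory of Multi-view and Multi-modal Learning.}
\citet{kakade} and \citet{tosh} explain linear probing through redundancy between two views. \citet{oko} and \citet{lin} control downstream risk through approximate sufficiency. In the latter approach the excess loss is measured against an unrestricted score function, so the cost of the rank constraint appears as approximation error. Our bounds, like the population term of Eq.~\ref{eq:old}, depend on the discarded spectrum only through $\sigma_{k+1}$.

\textbf{Log-determinant Objectives.}
The loss we analyze is a regularized form of the Gaussian mutual information between two feature vectors. This objective is due to earlier work. It is the kernel generalized variance of \citet{bach}, and the cost function that \citet{hu} use to learn singular functions with neural networks. \citet{ozsoy} use a related criterion for self-supervised learning. What we add is its downstream guarantee and its separation from the spectral loss.

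\section{Fast Generalization Theory of Multi-modal Pretraining}
\subsection{Mathematical Formulation}
We use the setting of \citet{zhang}. A positive pair $(x_v,x_l)$ has distribution $\gP_M$ on a finite set $\gX_V\times\gX_L$, with marginals $\gP_V,\gP_L$ of full support. The normalized co-occurrence matrix is
\[
(\PM)_{x_v,x_l}=\frac{\gP_M(x_v,x_l)}{\sqrt{\gP_V(x_v)\gP_L(x_l)}},
\]
with singular values $1=\sigma_1\ge\sigma_2\ge\cdots$. We fix $k<\min(|\gX_V|,|\gX_L|)$ and assume $\gamma=1-\sigma_{k+1}^2>0$.

A downstream task assigns a label $y(x)\in[r]$ to every image and every text. Its labeling error is $\alpha=\gP_M(y(x_v)\ne y(x_l))$. For a pair $f=(f_V,f_L)$ of encoders into $\R^k$, the visual linear probing error is
\[
\gE(f_V)=\min_{B\in\R^{k\times r}}\gP_V\Big(\arg\max_{c}\,(B^\top f_V(x_v))_c\ne y(x_v)\Big),
\]
with ties broken toward the smallest index. We define $\gE(f_L)$ likewise and put $\gE(f)=\max\{\gE(f_V),\gE(f_L)\}$.

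Let $F_V$ have rows $\sqrt{\gP_V(x_v)}f_V(x_v)^\top$, and define $F_L$ likewise. With $h_f(x_v,x_l)=f_V(x_v)^\top f_L(x_l)$, the spectral loss is
\begin{equation}\label{eq:scl}
\SCL(f)=-2\E_{\gP_M}h_f+\E_{\gP_V\otimes\gP_L}h_f^2=\|\PM-F_VF_L^\top\|_F^2-\|\PM\|_F^2 ,
\end{equation}
where the second equality is Theorem 3.1 of \citet{zhang}. By the Eckart--Young theorem, its excess over the best $k$-dimensional encoders is
\[
\eps(f)=\SCL(f)+\sum_{i\le k}\sigma_i^2\ \ge 0 .
\]

The learner sees $n$ independent positive pairs and has a class $\gF$ of encoder pairs. Except in Theorem~\ref{thm:minmax}, the class is closed and all coordinates are bounded by $\kappa$ in absolute value. Put $\eps_\gF=\min_{f\in\gF}\eps(f)$. We call $\gF$ \emph{realizable} if $\eps_\gF=0$, which is the expressiveness assumption behind Eq.~\ref{eq:old}. As in that bound, $\gR_n$ is the worst-case Rademacher complexity of the coordinates. That is, it is the larger of
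\[
\max_{x_1,\dots,x_n}\E_\xi\sup_{f\in\gF,\,i\le k}\frac1n\sum_{j=1}^n\xi_jf_{V,i}(x_j)
\]
and its analogue for text, where the $\xi_j$ are independent uniform signs. We write $\widehat\E$ for the sample average. The letter $C$ denotes absolute constants that may change from line to line.

We first record the usual reduction from classification to least squares. Let $Y$ have rows $\sqrt{\gP_V(x_v)}\,e_{y(x_v)}^\top$, so that $\|Y\|_F=1$. Let $A=\PM\PM^\top$, and let $\Pi$ be the orthogonal projector onto the column space of $F_V$.

\begin{lemma}\label{lem:basic}
We have $\gE(f_V)\le2\|(I-\Pi)Y\|_F^2$ and $\tr(Y^\top(I-A)Y)\le2\alpha$.
\end{lemma}
\begin{proof}
Choose $B$ with $F_VB=\Pi Y$. At a misclassified point of class $c$, the scores $s=B^\top f_V(x_v)$ satisfy $s_{c'}\ge s_c$ for some $c'\ne c$. Hence $\|s-e_c\|^2\ge(1-s_c)^2+s_{c'}^2\ge1/2$, and averaging gives the first claim. Let $Y_L$ be the label matrix of the texts. Then $\|\PM^\top Y\|_F\ge\langle\PM^\top Y,Y_L\rangle=1-\alpha$, so the trace is at most $1-(1-\alpha)^2\le2\alpha$.
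\end{proof}

\subsection{A Volume View of Multi-modal Pretraining}
Let $\psi_f=(f_V(x_v),f_L(x_l))\in\R^{2k}$ be the stacked features of a positive pair, with second moment
\[
\Sigma=\E\,\psi_f\psi_f^\top=\begin{pmatrix}\Sigma_V&\Sigma_{VL}\\ \Sigma_{VL}^\top&\Sigma_L\end{pmatrix}.
\]
The spectral loss equals $-2\tr\Sigma_{VL}+\tr(\Sigma_V\Sigma_L)$. We combine the same three blocks differently. For $\lambda,\tau>0$, the \emph{log-determinant loss} is
\begin{equation}\label{eq:ld}
\LD(f)=\log\det\big((1+\tau)I-Q_fQ_f^\top\big),\qquad
Q_f=(\Sigma_V+\lambda I)^{-1/2}\,\Sigma_{VL}\,(\Sigma_L+\lambda I)^{-1/2}.
\end{equation}
Its empirical version $\hLD$ uses $\widehat\Sigma=\widehat\E\,\psi_f\psi_f^\top$ in place of $\Sigma$.

Let $\rho_1\ge\dots\ge\rho_k$ be the singular values of $Q_f$. We have $Q_f=W_V^\top\Pi\PM W_L$, where $W_V=F_V(\Sigma_V+\lambda I)^{-1/2}$ and $W_L=F_L(\Sigma_L+\lambda I)^{-1/2}$ have operator norm at most one. Writing $s_i(\cdot)$ for the $i$-th singular value, we get
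\begin{equation}\label{eq:rho}
\rho_i\le s_i(\Pi\PM)\le\sigma_i .
\end{equation}
The following excess loss is therefore nonnegative:
\[
\eps_{\rm LD}(f)=\LD(f)-\sum_{i\le k}\log(1+\tau-\sigma_i^2)=\sum_{i\le k}\log\frac{1+\tau-\rho_i^2}{1+\tau-\sigma_i^2}.
\]
We relate it to linear probing by estimating one Gram determinant in two ways. The argument is in the spirit of the maximal-volume principle of \citet{goreinov}.

\begin{lemma}[Volume inequality]\label{lem:volume}
Let $M$ be an $N\times N$ positive definite matrix with eigenvalues $\mu_1\le\dots\le\mu_N$. Let $U$ have $j$ orthonormal columns, where $0\le j<N$. Then every $g\in\R^N$ satisfies
\[
\|(I-UU^\top)g\|^2\le\frac{\det(U^\top MU)}{\mu_1\cdots\mu_{j+1}}\;g^\top Mg .
\]
\end{lemma}
\begin{proof}
Write $g=Ua+tu$, where $u$ is a unit vector orthogonal to the columns of $U$. Column operations and Cauchy interlacing give
\[
\det\big([U,g]^\top M[U,g]\big)=t^2\det\big([U,u]^\top M[U,u]\big)\ge t^2\mu_1\cdots\mu_{j+1}.
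\]
By the Schur complement formula, the left side is at most $\det(U^\top MU)\,g^\top Mg$.
\end{proof}

\begin{theorem}[Multiplicative transfer]\label{thm:transfer}
For every encoder pair $f$, every downstream task and all $\lambda,\tau>0$,
\[
\gE(f)\le2\,e^{\eps_{\rm LD}(f)}\,\frac{2\alpha+\tau}{\gamma+\tau}.
\]
\end{theorem}
\begin{proof}
Take $M=(1+\tau)I-A$, so that $\mu_i=1+\tau-\sigma_i^2$ for $i\le k+1$. Write $\Pi=UU^\top$, where $U$ has $j\le k$ orthonormal columns. By Eq.~\ref{eq:rho},
\[
\det(U^\top MU)=\prod_{i\le j}\big(1+\tau-s_i(\Pi\PM)^2\big)\le\prod_{i\le j}(1+\tau-\rho_i^2).
\]
For $j<i\le k$ we have $\rho_i=0$, and so $1+\tau-\rho_i^2\ge\mu_{i+1}$. Therefore
\[
\frac{\det(U^\top MU)}{\mu_1\cdots\mu_{j+1}}\le\frac{\prod_{i\le k}(1+\tau-\rho_i^2)}{\mu_1\cdots\mu_{k+1}}=\frac{e^{\eps_{\rm LD}(f)}}{\gamma+\tau}.
\]
Apply Lemma~\ref{lem:volume} to each column of $Y$ and sum. Lemma~\ref{lem:basic} gives $\tr(Y^\top MY)\le2\alpha+\tau$, and then the bound on $\gE(f_V)$. The loss is symmetric in the two modalities, so the same bound holds for $\gE(f_L)$.
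\end{proof}

\subsection{Downstream Guarantees at a Fast Rate}
By Theorem~\ref{thm:transfer}, it is enough to keep the excess loss below a constant. The sample size then only determines how small $\tau$ can be. Define
\begin{equation}\label{eq:zeta}
\zeta_n=\min\left\{\Big(\gR_n^2+\frac{\kappa^2}{n}\Big)\log^4(en),\ \frac{\kappa^2\log(2k|\gF|)}{n}\right\}+\frac{\kappa^2\log(2/\delta)}{n},
\end{equation}
where the second entry of the minimum is infinite if $\gF$ is infinite.

\begin{theorem}[Main theorem]\label{thm:fast}
There is an absolute constant $C_1$ with the following property. Let $\delta\in(0,1)$, and enlarge $\kappa$ if necessary so that $\kappa\ge1$. Choose $\lambda\ge C_1k^3\zeta_n$ and $\tau\ge\eps_\gF+3k\kappa^2\lambda$. With probability at least $1-\delta$, every $\hat f\in\gF$ with $\hLD(\hat f)\le\min_\gF\hLD+1$ satisfies
\[
\gE(\hat f)\le\frac{41\,(2\alpha+\tau)}{1-\sigma_{k+1}^2}
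\]
for all downstream tasks simultaneously. In particular, the smallest allowed $\lambda$ and $\tau$ give
\begin{equation}\label{eq:new}
\gE(\hat f)\le C\,\frac{\alpha+\eps_\gF+k^4\kappa^2\zeta_n}{1-\sigma_{k+1}^2}.
\end{equation}
\end{theorem}

The proof of this theorem, and those of all later ones, are in the appendix. Eq.~\ref{eq:new} improves two factors of Eq.~\ref{eq:old}.

\textbf{The complexity is squared.} Put $m=\lfloor n/3\rfloor$ and
\[
\omega_n=c_{k,\kappa}\left(\gR_m+\sqrt{\frac{\log(2/\delta)}{2m}}\right).
\]
The finite-sample term of Eq.~\ref{eq:old} is at least $k\omega_n/\Delta_\sigma^2$. That of Eq.~\ref{eq:new} is at most $C\omega_n^2\log^4(en)/\gamma$, because $\gR_n\le\gR_m$ and $c_{k,\kappa}\ge k^2\kappa^4$. For a class with $\gR_n\lesssim\sqrt{d/n}$, the rate improves from $\sqrt{d/n}$ to $\widetilde O(d/n)$.

\textbf{The eigengap disappears.} We always have $\Delta_\sigma\le1-\sigma_k^2\le\gamma\le1$. Eq.~\ref{eq:new} remains informative when $\Delta_\sigma=0$, and also when $\sigma_k=\sigma_{k+1}$, where the optimal feature space is not unique.

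\subsection{Discussion}
Theorem~\ref{thm:fast} does not claim that the learned features converge to the leading singular vectors, or that $\eps(\hat f)$ decays quickly. A function that nearly agrees across the two modalities lies mostly in directions with $\sigma_i$ near one. The logarithm penalizes errors in those directions heavily, and it tolerates larger errors in the other directions. The sampling error has the same pattern, because $1-\rho_i^2$ can be estimated to a given \emph{relative} accuracy. The spectral loss weights all directions equally. The next section shows that noise in an irrelevant direction can then outweigh a real loss in a relevant one.

The parameters $\lambda$ and $\tau$ require upper bounds on the complexity of $\gF$ and on $\eps_\gF$. They do not depend on $\alpha$, on $\gamma$ or on the number of classes.

\section{Formal Comparison between the Spectral and Log-determinant Losses}
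We now study the estimator of Eq.~\ref{eq:old}. Split the sample into $m$ triples of pairs. The $i$-th triple supplies a positive pair $(x_v^i,x_l^i)$, an independent text $\tilde x_l^i$ and an independent image $\tilde x_v^i$. The empirical spectral loss is\footnote{The display in \citet{zhang} gives each negative term weight $1$. Weight $1/2$ makes the loss unbiased, as their argument requires. Up to an overall factor, the two versions differ by rescaling both encoders by $\sqrt2$, which does not affect linear probing.}
\begin{equation}\label{eq:emp}
\hSCL(f)=\frac1m\sum_{i=1}^m\Big(-2h_f(x_v^i,x_l^i)+\tfrac12h_f(x_v^i,\tilde x_l^i)^2+\tfrac12h_f(\tilde x_v^i,x_l^i)^2\Big).
\end{equation}

\subsection{A Guarantee for the Spectral Loss without an Eigengap}
\begin{theorem}\label{thm:scl}
Let $p\le1$ be the largest probability of a class under $\gP_V$ or $\gP_L$. Every encoder pair satisfies $\gE(f)\le(8\alpha+4p\,\eps(f))/\gamma$. With probability at least $1-\delta$, every minimizer $\hat f$ of $\hSCL$ over $\gF$ satisfies
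\[
\gE(\hat f)\le\frac{8\alpha+4p\,(\eps_\gF+4\omega_n)}{1-\sigma_{k+1}^2}.
\]
\end{theorem}
For the same estimator, this replaces $k/\Delta_\sigma^2$ by $p/\gamma$, which is smaller by a factor of at least $k/(p\gamma)$. For balanced classes, $p=1/r$. The proof uses a trace comparison of the kind found in \citet{reiss} and \citet{cabannes}.

\subsection{The Spectral Loss Cannot Attain the Fast Rate}
\begin{theorem}\label{thm:slow}
There are absolute constants $C_0,c_0>0$ with the following property. Let $k\ge3$, $\sigma\in[1/2,1)$ and $\gamma=1-\sigma^2$, and let $d\ge C_0k$ be an integer. In each case below there are a distribution with $\sigma_{k+1}=\sigma$, a binary task with $\alpha=0$, and a realizable class with $\kappa=1$ and $|\gF|=2^d$, for which the conclusion holds with probability at least $1/2$.
\begin{itemize}
\item[(a)] If $d\le m$, every minimizer of $\hSCL$ over $\gF$ has $\gE(\hat f_V)\ge c_0\min\{1,\gamma^{-1}\sqrt{d/m}\}$.
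\item[(b)] If $d\le\gamma m$ and the negative terms in Eq.~\ref{eq:emp} are replaced by their exact expectations, every minimizer has $\gE(\hat f_V)\ge c_0\sqrt{d/(\gamma m)}$.
\end{itemize}
\end{theorem}
Part (b) shows that the rate $n^{-1/2}$ is not caused by the way negative pairs are sampled. It is not caused by a vanishing $\Delta_\sigma$ either, since for $k=3$ the construction has $\Delta_\sigma=\gamma$. On the same problems, the log-determinant loss has error $O_k(d/(\gamma n))$.

\section{Minimax Optimality}
\subsection{A Lower Bound for Every Pretraining Algorithm}
The \emph{probe dimension} of $\gF$ is the larger of the pseudo-dimensions of $\{a^\top f_V:a\in\R^k,f\in\gF\}$ and $\{a^\top f_L:a\in\R^k,f\in\gF\}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,c_0>0$ with the following property. Let $k\ge2$, $n\ge1$, $\alpha\in[0,1]$, $\sigma\in[0,1)$ and $\gamma=1-\sigma^2$, and let $d\ge C_0k$ be an integer. Then there is a class $\gF$ with $\kappa=1$, $|\gF|\le2^d$ and probe dimension at most $d+k$ such that the following holds.

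Take any randomized algorithm that maps $n$ pairs to an encoder $\hat f_V:\gX_V\to\R^k$, not necessarily from $\gF$. There are a distribution with $\sigma_{k+1}=\sigma$ for which $\gF$ is realizable, and a binary task with labeling error at most $\alpha$, such that with probability at least $1/2$,
\[
\gE(\hat f_V)\ge c_0\min\Big\{1,\frac{\alpha+d/n}{\gamma}\Big\}.
\]
\end{theorem}

A class with $\kappa=1$ and $|\gF|\le2^d$ has $\gR_m\le\sqrt{2\log(k2^d)/m}$ by Massart's lemma. Combining Theorems~\ref{thm:fast}, \ref{thm:scl}, \ref{thm:slow} and \ref{thm:lower} therefore gives the exact orders.

\begin{corollary}\label{cor}
Let $k\ge3$, $\sigma\in[1/2,1)$ and $C_0k\le d\le m$. Consider all problems with labeling error at most $\alpha$, with $\sigma_{k+1}=\sigma$, and with a realizable class satisfying $\kappa=1$ and $|\gF|\le2^d$. Up to factors depending only on $k$, the smallest error that can be guaranteed with probability $3/4$ is as follows.
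\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Pretraining method & Worst-case linear probing error\\
\midrule
Spectral loss & $\min\{1,(\alpha+\sqrt{d/n})/\gamma\}$\\
Log-determinant loss & $\min\{1,(\alpha+d/n)/\gamma\}$\\
Best algorithm with $k$-dimensional output & $\min\{1,(\alpha+d/n)/\gamma\}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
Thus, when $\alpha=0$, the spectral loss needs of order $d/(\gamma t)^2$ pairs to reach a small error $t$. The optimal number is of order $d/(\gamma t)$.

\subsection{Removing the Factors of the Feature Dimension}
The factor $k^4\kappa^2$ in Eq.~\ref{eq:new} can be avoided by a less convenient objective, modeled on minimum-distance selection \citep{yatracos}. For a pair of functions $g=(g_V,g_L)$, put
\[
\|g\|^2=\E\big[g_V(x_v)^2+g_L(x_l)^2\big],\qquad D(g)=\E\big(g_V(x_v)-g_L(x_l)\big)^2 ,
\]
with expectations under $\gP_M$. Let $\|g\|_n^2$ and $\widehat D(g)$ be the sample versions. Write $[t]$ for a real number $t$ clipped to $[0,1]$, and set
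\[
\gG_f=\big\{([a^\top f_V],[a'^\top f_L]):a,a'\in\R^k\big\},\qquad\gG=\bigcup_{f\in\gF}\gG_f .
\]
The objective asks $f$ to reproduce every probe that agrees across the modalities:
\[
\widehat\Lambda(f)=\sup_{g\in\gG}\ \inf_{g'\in\gG_f}\ \frac{\|g-g'\|_n^2}{\widehat D(g)+\tau}.
\]

\begin{theorem}\label{thm:minmax}
Let $\gF$ be a realizable class, possibly unbounded, with probe dimension at most $d$, where $d\ge1$. Let $\tau=C_2(d\log(en)+\log(2/\delta))/n$ for a sufficiently large absolute constant $C_2$. With probability at least $1-\delta$, every $\hat f\in\gF$ with $\widehat\Lambda(\hat f)\le\inf_\gF\widehat\Lambda+1$ satisfies, for every task with $r$ classes,
\[
\gE(\hat f)\le\frac{144\,(2\alpha+r\tau)}{1-\sigma_{k+1}^2}.
\]
\end{theorem}
For binary tasks and probe dimension $d\ge Ck$, this matches Theorem~\ref{thm:lower} up to an absolute constant times $\log(en)$, uniformly in $\alpha$, $\gamma$, $k$, $d$ and $n$.

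\section{Conclusion}
We determined how the downstream error of multi-modal pretraining depends on the number of pairs. No eigengap is needed. The spectral loss has a worst-case rate of $n^{-1/2}$, and a log-determinant loss built from the same feature moments attains the optimal rate $n^{-1}$.

The results are statistical. They do not show that either objective can be optimized efficiently, and they do not cover the cross-entropy loss of CLIP. We also do not claim that the power of $k$ in Theorem~\ref{thm:fast} or the factor $r$ in Theorem~\ref{thm:minmax} is optimal.

\appendix
\section{Standard Tools}
Besides textbook inequalities (symmetrization, contraction, Hoeffding, McDiarmid, Khintchine and Paley--Zygmund), we use the following published results.
\begin{itemize}
\item[(T1)] \emph{Matrix Bernstein inequality} \citep{tropp}. Let $X_i$ be i.i.d.\ centered symmetric $N\times N$ matrices with $\|X_i\|\le L$ and $\|\E X_i^2\|\le v$. Then
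\[
\Pr\Big(\Big\|\frac1n\sum_iX_i\Big\|>\eta\Big)\le2N\exp\Big(-\frac{n\eta^2}{2v+2L\eta/3}\Big).
\]
\item[(T2)] \emph{Sup-norm covers} \citep[Theorem 12.8]{anthony}. Let a class be bounded by $b$, and let $\fat(t)$ be its fat-shattering dimension at margin $t$. If $0<t\le b$ and $\fat(t/4)\le n$, its sup-norm covering number on any $n$ points satisfies $\log N_\infty(t)\le C(1+\fat(t/4))\log^2(enb/t)$.
\item[(T3)] \emph{Truncated Dudley integral} \citep[see][]{srebro}. Let a class contain $0$ and have empirical $L_2$ covering numbers $N_2(t)$. For every $t_0>0$,
\[
\E_\xi\sup_h\Big|\frac1n\sum_i\xi_ih(z_i)\Big|\le C\Big(t_0+\frac1{\sqrt n}\int_{t_0}^\infty\sqrt{\log N_2(t)}\,dt\Big).
\]
\item[(T4)] \emph{Talagrand's inequality} \citep{bousquet}. Let $Z=\sup_h|\widehat\E h-\E h|$ over functions with $|h|\le L$ and variance at most $v$. With probability at least $1-\delta$, we have $Z\le2\E Z+C\sqrt{v\log(2/\delta)/n}+CL\log(2/\delta)/n$.
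\item[(T5)] \emph{VC covers} \citep{haussler95}. Under any distribution, a class of VC dimension at most $k$ has a $t$-cover in disagreement probability of size at most $e(k+1)(2e/t)^k$, for $0<t\le1$.
\item[(T6)] \emph{Relative deviations} \citep{haussler92}. Let $d\ge1$. A $[0,1]$-valued class of pseudo-dimension at most $d$ has $L_1$ covering numbers at most $(C/t)^{Cd}$, for $0<t\le1$ and under every distribution. Consider any $[0,2]$-valued class with a covering bound of this form, and put $\tau=C'(d\log(en)+\log(2/\delta))/n$, where $C'$ depends only on $C$. With probability at least $1-\delta$, all its members satisfy $\widehat\E h\le2\E h+\tau$ and $\E h\le2\widehat\E h+\tau$.
\end{itemize}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:fast}}
We need three lemmas. The first shows that an encoder with small spectral loss has small log-determinant loss.

\begin{lemma}\label{lem:compare}
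Every $f\in\gF$ satisfies $\eps_{\rm LD}(f)\le(\eps(f)+2k\kappa^2\lambda+k\lambda^2)/\tau$.
\end{lemma}
\begin{proof}
Let $S=(\Sigma_V+\lambda I)^{1/2}(\Sigma_L+\lambda I)^{1/2}$. Then
\begin{align*}
\sum_i\rho_i^2=\|Q_f\|_F^2&\ge2\langle Q_f,S\rangle-\|S\|_F^2\\
&=2\tr\Sigma_{VL}-\tr\big((\Sigma_V+\lambda I)(\Sigma_L+\lambda I)\big)\ge-\SCL(f)-2k\kappa^2\lambda-k\lambda^2 ,
\end{align*}
because $\tr\Sigma_V$ and $\tr\Sigma_L$ are at most $k\kappa^2$. Since $\rho_i\le\sigma_i\le1$, the $i$-th term of $\eps_{\rm LD}(f)$ is at most $(\sigma_i^2-\rho_i^2)/\tau$. Summing gives the claim.
\end{proof}

Put $\eta=1/(10k)$, and consider the condition
\begin{equation}\label{eq:sandwich}
(1-\eta)(\Sigma+\lambda I)\preceq\widehat\Sigma+\lambda I\preceq(1+\eta)(\Sigma+\lambda I).
\end{equation}

\begin{lemma}\label{lem:stable}
If $f$ satisfies Eq.~\ref{eq:sandwich}, then $|\hLD(f)-\LD(f)|\le1/2$.
\end{lemma}
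\begin{proof}
Let $\Sigma_0$ be the block-diagonal part of $\Sigma$, and define $\widehat\Sigma_0$ likewise. Restricting Eq.~\ref{eq:sandwich} to each block shows that it also holds for $\Sigma_0$ and $\widehat\Sigma_0$. Hence the Rayleigh quotient
\[
\frac{w^\top(\Sigma+\lambda I)w}{w^\top(\Sigma_0+\lambda I)w}
\]
and its empirical version agree within a factor $t=(1+\eta)/(1-\eta)$ for all $w\ne0$. By the Courant--Fischer theorem, so do their ordered generalized eigenvalues. These are the eigenvalues of $\left(\begin{smallmatrix}I&Q_f\\Q_f^\top&I\end{smallmatrix}\right)$, namely $1\pm\rho_i$, and their empirical versions $1\pm\hat\rho_i$.

It follows that $1-\hat\rho_i^2$ and $1-\rho_i^2$ agree within a factor $t^2$. This remains true after adding $\tau$ to both. The two losses therefore differ by at most $2k\log t\le4k\eta/(1-\eta)\le1/2$.
\end{proof}

The last lemma gives Eq.~\ref{eq:sandwich} uniformly over the class. For infinite classes we combine the covering argument of \citet{srebro} with the self-bounding step of \citet{rudelson}. We give the details because both directions of the inequality are needed.

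\begin{lemma}\label{lem:conc}
If $\lambda\ge C_1k^3\zeta_n$ and $C_1$ is large enough, then with probability at least $1-\delta$, Eq.~\ref{eq:sandwich} holds for all $f\in\gF$.
\end{lemma}
\begin{proof}
Put $b=\sqrt{2k}\,\kappa$, so that $\|\psi_f\|\le b$. We treat the two entries of the minimum in Eq.~\ref{eq:zeta} separately.

\emph{Finite classes.} Fix $f$, and let $X=(\Sigma+\lambda I)^{-1/2}\psi_f\psi_f^\top(\Sigma+\lambda I)^{-1/2}$ and $L=b^2/\lambda$. Then $0\preceq X\preceq LI$, $\E X\preceq I$ and $\E X^2\preceq LI$. Eq.~\ref{eq:sandwich} says that $\|\widehat\E X-\E X\|\le\eta$. By (T1), it fails with probability at most $4k\exp(-3n\eta^2/(8L))$. This is at most $\delta/|\gF|$ when $\lambda\ge Ck^3\kappa^2\log(4k|\gF|/\delta)/n$, and a union bound finishes this case.

\emph{General classes.} Let $\gU=\{w^\top\psi_f:f\in\gF,\|w\|\le1\}$. It suffices to prove
\begin{equation}\label{eq:rel}
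|\widehat\E u^2-\E u^2|\le\eta\max\{\E u^2,\lambda\}\qquad\text{for all }u\in\gU .
\end{equation}

\emph{Step 1: Rademacher complexity.} If absolute values are inserted in the definition of $\gR_n$, the result is at most $2\gR_n+\kappa/\sqrt n$. To see this, subtract one fixed coordinate function, whose Rademacher average has expected absolute value at most $\kappa/\sqrt n$. The two one-sided suprema of the differences are nonnegative, and each has mean at most $\gR_n$. Using $\|\cdot\|_2\le\sqrt k\|\cdot\|_\infty$ in each modality, the Rademacher complexity of $\gU$ on any $n$ points is therefore at most
\[
\varrho:=4\sqrt k\,(\gR_n+\kappa/\sqrt n)\ \ge\ b/\sqrt n .
\]

\emph{Step 2: covering numbers.} Suppose that $\gU$ shatters $j$ points at margin $t$, where $1\le j\le n$. Repeat each point $\lfloor n/j\rfloor\ge n/(2j)$ times, and fill the remaining places arbitrarily. By Jensen's inequality, the extra points do not decrease the expected supremum of the Rademacher sum. Let $S_i$ be the sum of the signs on the copies of the $i$-th point. Shattering and Khintchine's inequality give
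\[
n\varrho\ge t\sum_{i\le j}\E|S_i|\ge t\sqrt{jn}/2 .
\]
So $j\le4n\varrho^2/t^2$. For $t>2\varrho$ this excludes $j=n$, and hence $\fat(t)\le4n\varrho^2/t^2<n$. By (T2) and $b\le\varrho\sqrt n$,
\[
\log N_\infty(t)\le Cn\varrho^2t^{-2}\log^2(en)\qquad\text{for }10\varrho\le t\le b .
\]
For $t>b$ the zero function alone is a cover.

\emph{Step 3: localization.} Let $\gU_\lambda=\{u\in\gU:\E u^2\le\lambda\}$ and $Z=\sup_{u\in\gU_\lambda}|\widehat\E u^2-\E u^2|$. Every $u\in\gU_\lambda$ has $\widehat\E u^2\le\lambda+Z$. On the sample points $z_1,\dots,z_n$, any $u,u'\in\gU_\lambda$ therefore satisfy
\[
\big(\widehat\E(u^2-u'^2)^2\big)^{1/2}\le2\sqrt{\lambda+Z}\,\max_i|u(z_i)-u'(z_i)| .
\]
A $t$-cover of $\gU$ yields a $2t$-cover of $\gU_\lambda$ by its own members. So the squares of the functions in $\gU_\lambda$ have $N_2(4t\sqrt{\lambda+Z})\le N_\infty(t)$. Symmetrization and (T3), with $t_0=40\varrho\sqrt{\lambda+Z}$, give
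\[
\E Z\le C\,\E\sqrt{\lambda+Z}\,\Big(\varrho+\varrho\log(en)\int_{10\varrho}^{\max(b,10\varrho)}\frac{dt}t\Big)\le C\varrho\log^2(en)\sqrt{\lambda+\E Z}.
\]
Put $s=\varrho\log^2(en)+b\sqrt{\log(2/\delta)/n}$. Solving the last inequality gives $\E Z\le C(s\sqrt\lambda+s^2)$. Now apply (T4) with $L=b^2$ and $v=b^2\lambda$. With probability at least $1-\delta$,
\[
Z\le C(s\sqrt\lambda+s^2).
\]
In the present case $s^2\le Ck\zeta_n$. Hence $Z\le\eta\lambda$ when $C_1$ is large, which is Eq.~\ref{eq:rel} on $\gU_\lambda$. If $u\in\gU$ has $\E u^2>\lambda$, then $u\sqrt{\lambda/\E u^2}$ belongs to $\gU_\lambda$, and rescaling gives Eq.~\ref{eq:rel} for $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
If $\lambda>\kappa^2$, then $\tau>1$ and the bound is trivial. Otherwise, let $f^\circ$ minimize $\eps$ over $\gF$. Lemma~\ref{lem:compare} gives
\[
\eps_{\rm LD}(f^\circ)\le(\eps_\gF+3k\kappa^2\lambda)/\tau\le1 .
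\]
On the event of Lemma~\ref{lem:conc}, Lemma~\ref{lem:stable} gives
\[
\LD(\hat f)\le\hLD(\hat f)+\tfrac12\le\hLD(f^\circ)+\tfrac32\le\LD(f^\circ)+2 .
\]
Thus $\eps_{\rm LD}(\hat f)\le3$. The claim follows from Theorem~\ref{thm:transfer} and $2e^3<41$. The event does not involve the labels, so the bound holds for all tasks at once.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scl}}
\begin{proof}
\emph{The deterministic bound.} Let $K$ be the positive part of $(A-\sigma_{k+1}^2I)/\gamma$. Then
\[
0\preceq K\preceq I,\qquad A\preceq\gamma K+\sigma_{k+1}^2I,\qquad\sum_{i\le k}\sigma_i^2=\gamma\tr K+k\sigma_{k+1}^2 .
\]
By Eq.~\ref{eq:scl}, $\SCL(f)\ge\|(I-\Pi)\PM\|_F^2-\|\PM\|_F^2=-\tr(\Pi A)$. Since $\tr\Pi\le k$ and $K^2\preceq K$,
\[
\eps(f)\ge\gamma\tr\big((I-\Pi)K\big)\ge\gamma\|(I-\Pi)K\|_F^2 .
\]
Also $(I-K)^2\preceq I-K\preceq(I-A)/\gamma$, and $\|Y\|_{\rm op}^2\le p$. Hence, by Lemma~\ref{lem:basic},
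\[
\|(I-\Pi)Y\|_F\le\|(I-K)Y\|_F+\|(I-\Pi)K\|_F\|Y\|_{\rm op}\le\frac{\sqrt{2\alpha}+\sqrt{p\,\eps(f)}}{\sqrt\gamma}.
\]
The same lemma now gives $\gE(f_V)\le(8\alpha+4p\,\eps(f))/\gamma$. The argument for $f_L$ is symmetric.

\emph{The excess loss.} Put $b=k\kappa^2$, so that $|h_f|\le b$. Write each product of coordinates in $h_f$ as $uv=\frac14(u+v)^2-\frac14(u-v)^2$. The map $t\mapsto t^2/4$ is $\kappa$-Lipschitz on $[-2\kappa,2\kappa]$. By contraction, the class $\{h_f\}$ has Rademacher complexity at most $4k\kappa\gR_m$ on any $m$ pairs.

By contraction again, the summands of Eq.~\ref{eq:emp} form a class of complexity at most $8(1+b)k\kappa\gR_m$. They are independent, have mean $\SCL(f)$, and lie in an interval of length $4b+b^2$. Apply symmetrization and McDiarmid's inequality to $\sup_\gF(\SCL-\hSCL)$, and Hoeffding's inequality to a minimizer of $\eps$ over $\gF$. With probability at least $1-\delta$,
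\[
\eps(\hat f)\le\eps_\gF+16(1+b)k\kappa\gR_m+2(4b+b^2)\sqrt{\frac{\log(2/\delta)}{2m}} .
\]
Both $16(1+b)k\kappa$ and $2(4b+b^2)$ are at most $4(k\kappa+2b+1)^2=4c_{k,\kappa}$. So $\eps(\hat f)\le\eps_\gF+4\omega_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}
\begin{proof}
Put $\beta=1-\sigma\in[\gamma/2,\gamma]$. Let $v=1$ in case (a) and $v=\gamma$ in case (b), so that $d\le vm$. Write $\widehat{\mathcal L}$ for the empirical loss of the case at hand. Set
\[
N=2^d-1,\qquad q=\min\Big\{\frac12,\ \frac{1}{1024\,\gamma}\sqrt{\frac{vd}{m}}\Big\}.
\]
It suffices to show that, with probability at least $1/2$, every minimizer has error at least $q$.

\emph{Construction.} In both modalities, a point is a vector of signs $x=(s,t,w_0,\dots,w_N,z)$ with $z\in\{\pm1\}^{k-3}$. The signs are independent and uniform, except that $\Pr(t=-1)=q$. Given $x_v$, the text $x_l$ is a copy of it with probability $\sigma$. Otherwise the pair is \emph{redrawn}: $s$ is kept and all other signs are sampled afresh. The label is $s$, so $\alpha=0$.

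The matrix $\PM$ equals $\sigma I+\beta\Pi_s$, where $\Pi_s$ is the rank-two projector corresponding to functions of $s$. Its singular values are $1,1,\sigma,\dots,\sigma$. Let $\phi_0=s$, and let $\phi_j=st$ for $j\ge1$. The class consists of
\[
f_V^j=(1,\phi_j,w_j,z),\qquad f_L^j=(1,\phi_j,\sigma w_j,\sigma z),\qquad 0\le j\le N .
\]
Write $h_j=h_{f^j}$. The coordinates of each $f_V^j$ are orthonormal, so $\E_{\gP_V\otimes\gP_L}h_j^2=2+(k-2)\sigma^2$. This number also equals $\E_{\gP_M}h_0$. Hence $\eps(f^0)=0$, and the class is realizable. For $j\ge1$ we have $\E\,\phi_j(x_v)\phi_j(x_l)=1-4\beta q(1-q)$, so
\[
\eps(f^j)=8\beta q(1-q)\le8\gamma q\le\tfrac1{128}\sqrt{vd/m}.
\]
Moreover $s=t\phi_j$, and $t$ is independent of $f_V^j$. Every classifier based on $f_V^j$ therefore has error at least $q$. It remains to show that some $f^j$ with $j\ge1$ has smaller empirical loss than $f^0$.

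\emph{Decomposition.} Let $\mathcal S$ consist of the redraw indicators and all sampled signs other than $w_1,\dots,w_N$. For $j\ge1$,
\[
\widehat{\mathcal L}(f^j)-\widehat{\mathcal L}(f^0)=H+W_j,\qquad
H=\E\big[\widehat{\mathcal L}(f^1)-\widehat{\mathcal L}(f^0)\mid\mathcal S\big],\qquad
W_j=\frac1m\sum_ea_e\xi_{je}.
\]
Here $e=(x,x')$ ranges over the redrawn positive pairs in the loss and, in case (a), over the negative pairs. The sign is $\xi_{je}=w_j(x)w_j(x')$. The coefficient is $a_e=-2\sigma$ for a positive pair and $a_e=\sigma(1+sts't'+\sigma z^\top z')$ for a negative pair. Each of these pairs introduces a fresh point: the redrawn $x_l^i$, or $\tilde x_l^i$, or $\tilde x_v^i$. So, given $\mathcal S$, all the $\xi_{je}$ are independent uniform signs.

\emph{The common term.} We have $|h_1-h_0|\le4$ everywhere, and $h_1=h_0$ on copied pairs. On a negative pair, $\frac12|h_1^2-h_0^2|\le2|h_1+h_0|$, which has second moment at most $16k$. In either case, one triple thus contributes a summand of variance at most $Ckv$. Hence $\operatorname{Var}H\le Ckv/m$, while $\E H=\eps(f^1)$. Since $d\ge C_0k$, Chebyshev's inequality shows for large $C_0$ that
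\begin{equation}\label{eq:H}
H<\tfrac1{64}\sqrt{vd/m}
\end{equation}
with probability at least $0.9$.

\emph{The fluctuating term.} Call a coefficient \emph{large} if $|a_e|\ge1/2$. Each triple independently supplies a large coefficient with probability at least $v/2$. In case (b), a redrawn pair does so. In case (a), flipping $s'$ changes the coefficient of a negative pair by $2\sigma\ge1$, so one of its two equally likely values is large. Since $vm\ge d\ge C_0$, there are at least $vm/4$ large coefficients with probability at least $0.9$.

Condition on such an $\mathcal S$. Split the terms of $W_j$ into $\ell=\lfloor d/8\rfloor\ge d/16$ groups, each with at least $\lfloor2vm/d\rfloor\ge vm/d$ large coefficients. The sum $S=\sum a_e\xi_{je}$ over one group is symmetric, with $\E S^2\ge vm/(4d)$ and $\E S^4\le3(\E S^2)^2$. The Paley--Zygmund inequality gives
\[
\Pr\Big(S\le-\tfrac14\sqrt{vm/d}\Big)\ge\tfrac12\Pr\big(S^2\ge\tfrac14\E S^2\big)\ge\tfrac3{32}\ge\tfrac1{16}.
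\]
The groups are independent. So with probability at least $16^{-\ell}\ge2^{-d/2}$,
\[
W_j\le-\frac{\ell}{4m}\sqrt{vm/d}\le-\tfrac1{64}\sqrt{vd/m}.
\]
The $W_j$ are conditionally independent, so some $j\ge1$ satisfies this with probability at least $1-\exp(-N2^{-d/2})\ge0.9$. Together with Eq.~\ref{eq:H}, this shows that $f^0$ fails to be a minimizer with probability at least $0.7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We hide the labels of many small groups of points, and then show that no $k$-dimensional encoder can fit most choices of them. The second step is a counting argument like the one \citet{saunshi} use for disjoint augmentations.

\begin{proof}
Put $\beta=1-\sigma\le\gamma$. In both modalities, a point is $x=(j,s,z)$ with independent components. The signs $s\in\{\pm1\}$ and $z\in\{\pm1\}^{k-2}$ are uniform. The index $j$ equals $0$ with probability $1-q$, and equals each of $1,\dots,d$ with probability $q/d$. Draw $\theta\in\{\pm1\}^d$ uniformly, and give every point with $j\ge1$ the label $y_\theta(x)=\theta_js$. The text is a copy of the image with probability $\sigma$, and is redrawn otherwise. The remaining choices depend on which term dominates.

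\emph{Case 1: $d/n\ge\alpha$.} Take $q=\min\{1/2,d/(16\beta n)\}$, and put $y_\theta(x)=s$ when $j=0$. A redrawn text is sampled from the marginal, conditioned on having the label of the image. The labeling error is zero. As in the previous proof, $\PM$ is $\sigma I$ plus $\beta$ times a rank-two projector, so its singular values are $1,1,\sigma,\dots,\sigma$. The pair
\[
f^\theta_V=(1,y_\theta,z),\qquad f^\theta_L=(1,y_\theta,\sigma z)
\]
has zero excess loss. Let $\gF=\{f^\theta:\theta\in\{\pm1\}^d\}$.

Reveal the redraw indicators to the algorithm. Let $J\subseteq\{1,\dots,d\}$ be the set of indices that occur in no redrawn pair. The expected number of indices outside $J$ is at most $2n\beta q\le d/8$. By Markov's inequality, $|J|\ge d/2$ with probability at least $3/4$.

A copied pair $(x,x)$ has likelihood $\sigma\gP_V(x)$. A redrawn pair $(x,x')$ has likelihood
\[
2\beta\,\gP_V(x)\gP_V(x')\,\mathbf 1[y_\theta(x)=y_\theta(x')],
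\]
because both labels have probability $1/2$. The likelihood of the data therefore does not depend on $(\theta_j)_{j\in J}$. Given the data and the algorithm's randomness, these signs remain independent and uniform.

\emph{Case 2: $\alpha>d/n$.} Take $q=\min\{1/2,\alpha/(2\beta)\}$, and put $y_\theta(x)=1$ when $j=0$. A redrawn text is sampled from the marginal, independently of the image. The labels can disagree only on a redrawn pair with a nonzero index, so the labeling error is at most $2\beta q\le\alpha$. The singular values are $1,\sigma,\dots,\sigma$. The single pair $f_V=(1,s,z)$, $f_L=(1,\sigma s,\sigma z)$ forms a realizable class. The data are independent of $\theta$, and we put $J=\{1,\dots,d\}$.

In both cases, every linear probe of $\gF$ lies in the span of the constant function, the coordinates of $z$, and the functions $s\,\mathbf 1[j=i]$ for $0\le i\le d$. So the probe dimension is at most $d+k$.

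\emph{No encoder fits the hidden labels.} Condition on the data and the algorithm's randomness, and suppose $|J|\ge d/2$. This fixes $\hat f_V$. Let $\nu$ be $\gP_V$ conditioned on $j\in J$. A fixed classifier $g$ with values $\pm1$ has error
\[
\nu(g\ne y_\theta)=\frac12-\frac1{2|J|}\sum_{i\in J}\theta_i\,\E[g(x)s\mid j=i].
\]
By Hoeffding's inequality, this is at most $1/4$ with probability at most $e^{-|J|/8}\le e^{-d/16}$.

Binary linear classifiers on $\hat f_V$ have VC dimension at most $k$. By (T5), they have a $1/8$-cover under $\nu$ of size at most $e(k+1)(16e)^k$. For large $C_0$, a union bound shows that all members of the cover have error above $1/4$ with probability at least $3/4$. Every linear classifier then has error at least $1/8$ under $\nu$. Since $\gP_V(j\in J)\ge q/2$, we obtain $\gE(\hat f_V)\ge q/16$.

This event has probability at least $9/16$ on average over $\theta$, and hence for some fixed $\theta$. In both cases, $q\ge\min\{1/2,(\alpha+d/n)/(32\gamma)\}$.
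\end{proof}

\subsection{Proof of Theorem~\ref{thm:minmax}}
\begin{proof}
Put $\beta=1-\sigma_{k+1}\in[\gamma/2,1]$, and let $f^*\in\gF$ satisfy $\eps(f^*)=0$.

\emph{Step 1: approximation by $f^*$.} We claim that for every pair $g$ of $[0,1]$-valued functions there is $g^*\in\gG_{f^*}$ with
\begin{equation}\label{eq:poincare}
\|g-g^*\|^2\le D(g)/\beta,\qquad D(g^*)\le D(g).
\end{equation}
Identify $g$ with the vectors $a=\sqrt{\gP_V}\,g_V$ and $a'=\sqrt{\gP_L}\,g_L$. Then $D(g)=\|a\|^2+\|a'\|^2-2a^\top\PM a'$.

The matrix $F_V^*F_L^{*\top}$ is a best Frobenius approximation of $\PM$ of rank at most $k$, so it is a truncated singular value decomposition. Project $a$ onto its column space and $a'$ onto its row space. This gives a pair $g^\parallel$ of linear functions of $f_V^*$ and $f_L^*$. Let $g^\perp=g-g^\parallel$. The matrix $\PM$ is block diagonal with respect to these splittings, and its complementary block has norm $\sigma_{k+1}$. Hence
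\[
D(g)=D(g^\parallel)+D(g^\perp),\qquad D(g^\perp)\ge\beta\|g^\perp\|^2 .
\]
Let $g^*$ be $g^\parallel$ clipped to $[0,1]$. Clipping increases neither $D$ nor the distance to $g$, which proves Eq.~\ref{eq:poincare}.

\emph{Step 2: concentration.} Clipping does not increase pseudo-dimension. For $g,g'\in\gG$, the integrands of $D(g)$ and $\|g-g'\|^2$ are $[0,2]$-valued Lipschitz functions of at most four clipped probes. They therefore have $L_1$ covering numbers at most $(C/t)^{Cd}$. By (T6), with probability at least $1-\delta$, each of these quantities is at most twice its sample version plus $\tau$, and conversely. We work on this event.

For every $g\in\gG$, Eq.~\ref{eq:poincare} gives
\[
\|g-g^*\|_n^2\le\frac{2D(g)}\beta+\tau\le\frac{4(\widehat D(g)+\tau)}\beta .
\]
So $\widehat\Lambda(f^*)\le4/\beta$, and $\widehat\Lambda(\hat f)\le5/\beta$.

\emph{Step 3: transfer to the labels.} Let $y^c$ be the pair of indicator functions of class $c$. Let $g^c\in\gG_{f^*}$ be its approximation from Step 1. Since $\widehat\Lambda(\hat f)<6/\beta$, there is $\hat g^c\in\gG_{\hat f}$ with
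\[
\|g^c-\hat g^c\|_n^2\le\frac{6(\widehat D(g^c)+\tau)}\beta\le\frac{12(D(y^c)+\tau)}\beta .
\]
Step 2 gives $\|g^c-\hat g^c\|^2\le25(D(y^c)+\tau)/\beta$. By Eq.~\ref{eq:poincare} and the triangle inequality, $\|y^c-\hat g^c\|^2\le36(D(y^c)+\tau)/\beta$. Since $\sum_cD(y^c)=2\alpha$,
\[
\sum_c\|y^c-\hat g^c\|^2\le36(2\alpha+r\tau)/\beta .
\]
Classify by the unclipped linear functions behind $\hat g^1,\dots,\hat g^r$. Clipping is monotone, so at a misclassified point some wrong class has a clipped score at least that of the true class. As in Lemma~\ref{lem:basic}, the squared error at that point is at least $1/2$. Therefore
\[
\gE(\hat f)\le72(2\alpha+r\tau)/\beta\le144(2\alpha+r\tau)/\gamma .\qedhere
\]
\end{proof}

\end{document}
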